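# The Price of Partial Coverage in Offline Reinforcement Learning with Only Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a near-optimal policy be learned from logs that omit most actions, if all we know is that a function class $\mathcal F$ contains the optimal value function $Q^*$? Existing guarantees require either data on every action or further representation assumptions. We show that realizability alone suffices when pushforward coverage is imposed only on the actions of one optimal policy. With coverage coefficient $C$ and effective horizon $H$, the minimax sample complexity is $\Theta\big((CH^5+C^2H^4)\log|\mathcal F|/\varepsilon^2\big)$ for classes of at least polynomial size. No rule that acts greedily with respect to a member of $\mathcal F$ is consistent in this setting. Our algorithm screens the candidates through pairwise tests and then hedges against all survivors. It needs no knowledge of the logging policy, and it adapts to an unknown $C$.

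**Keywords:** Offline reinforcement learning, Realizability, Partial coverage, Pessimism, Minimax sample complexity

## 1 Introduction

How little can offline reinforcement learning assume? Its guarantees rest on two kinds of conditions. A representation condition says what the function class can express, and the most basic one is *realizability*: the class contains $Q^*$. A coverage condition says what the data must contain. Since real logs omit many actions, one would like to require only that the optimal ones appear.

Each kind of condition has been weakened at the expense of the other. Xie and Jiang (2021) learn from realizability alone, but they require every action to be logged at every state. They name their coverage assumption as a limitation and discuss the obstacles to relaxing it. Pessimistic methods tolerate missing actions, but they rely on Bellman completeness or on a second class that contains a density ratio. This leaves the following question open:

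> *Does realizability of $Q^*$ suffice when the data cover only optimal actions, and at what statistical cost?*

Some control of the transitions is unavoidable. Under ordinary single-policy concentrability, sample-efficient learning is impossible even with Bellman completeness (Liu, Snyder and Wei, 2026). We therefore keep the pushforward form of Xie and Jiang's assumption, in which the data dominate each next-state distribution, and we impose it on a single optimal policy. The resulting coefficient $C$ need not grow with the number of actions.

We settle the question in this setting through three results. First, we give an algorithm that finds an $\varepsilon$-optimal policy from $O\big((CH^5+C^2H^4)\log(|\mathcal F|/\delta)/\varepsilon^2\big)$ samples with probability $1-\delta$. Second, we prove that both terms are necessary, so the dependence on coverage is quadratic. Third, we prove that every method which selects a member of $\mathcal F$ and acts greedily can lose $\Omega(H)$, whatever the sample size.

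Section 2 states the problem. Section 3 characterizes its difficulty, and Section 4 presents the algorithm. Section 5 concludes. All proofs are in the appendices.

### 1.1 Related Literature

One line of work studies realizability without completeness. Chen and Jiang (2019) conjectured that it is insufficient under all-policy concentrability, and Foster et al. (2022) proved this. The closest positive result is the BVFT algorithm of Xie and Jiang (2021). It assumes $P(s'|s,a)\le C_{\mathcal S}\mu(s')$, $d_0(s)\le C_{\mathcal S}\mu(s)$, and $\mu(a|s)\ge 1/C_{\mathcal A}$ for *all* actions. In our normalization it uses $\widetilde O\big((C_{\mathcal S}C_{\mathcal A})^2H^{12}\log|\mathcal F|/\varepsilon^4\big)$ samples. Its assumption implies ours with $C=C_{\mathcal S}C_{\mathcal A}$, so we improve both the assumption and the rate. Jia et al. (2024) and Liu et al. (2025) study related tournaments for evaluating a fixed policy.

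A second line studies partial coverage. Xie et al. (2021) assume completeness for every policy in a class. Zhan et al. (2022), Chen and Jiang (2022) and Uehara et al. (2023) assume a realizable weight function, together with regularization or an action gap. To our knowledge, no earlier guarantee allows missing actions while assuming only $Q^*\in\mathcal F$ for a general class.

Several of our tools have precedents.

- Tests tailored to a pair of candidates appear in BVFT and in the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024). Han, Huang and Wang (2024) and Capponi et al. (2025) give each pair its own validation window in time. Our windows are ordered by disagreement.
- The view of $Q^*$ as the smallest Bellman supersolution is classical (de Farias and Van Roy, 2003).
- Our variance correction plays the role of the total-variance argument of Azar, Munos and Kappen (2013). Appendix A.4 adapts their hard instance.
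- Exponential weights over candidate rewards were used for imitation by Syed and Schapire (2007) and Joshi et al. (2025).
- Our lower bounds hide structure in replicated states, as do Foster et al. (2022) and Jia et al. (2024). The quadratic term is related to the square-root barrier for selective classification under covariate shift (Goldwasser et al., 2020).

**Notation.** Let $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 2 Framework for Offline Learning under Partial Coverage

Consider a Markov decision process (MDP) with finite but arbitrarily large state and action sets $\mathcal S,\mathcal A$, initial distribution $d_0$, and discount factor $\gamma$. Let $H=1/(1-\gamma)$. At a pair $x=(s,a)$, the environment draws a reward $r\in[0,1]$ and a next state $s'\sim P(\cdot|x)$.

Policies are stationary and may be randomized. We write $J(\pi)$ for the expected discounted return and $J^*$ for its maximum. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_a f(s,a)$, and let $V^*=V_{Q^*}$. A policy is *greedy* for $f$ if at every state it plays only maximizers of $f(s,\cdot)$. It is *optimal* if it is greedy for $Q^*$. The performance difference identity (Kakade and Langford, 2002) states that
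$$J^*-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V^*(s_t)-Q^*(s_t,a_t)\big].\tag{1}$$

The learner observes i.i.d. samples $(x_i,r_i,s_i')$ with $x_i=(s_i,a_i)\sim\mu$. It knows $\gamma$ and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$. It knows neither $\mu$ nor the MDP.

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

Let $\mathcal N=\{d_0\}\cup\{P(\cdot|x):x\in\mathcal S\times\mathcal A\}$.

**Assumption 2 (Single-policy pushforward coverage).** There is an optimal policy $\pi^*$ such that, for every $\nu\in\mathcal N$,
$$\nu(s)\,\pi^*(a|s)\le C\mu(s,a)\qquad\text{for all }(s,a).\tag{2}$$

Actions that $\pi^*$ does not play may be absent from the data. For example, suppose that every $\nu\in\mathcal N$ is a mixture of $d$ fixed distributions, and that logged states are drawn from their average. If the logging policy follows $\pi^*$ with probability $1/2$, then $C\le 2d$, however many actions there are.

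## 3 The Price of Partial Coverage

A learner that does not know the logging policy cannot be sure to stay on logged actions. An unlogged action may have the same value as a logged one and yet lead to different states. We first show that this defeats the usual algorithms, and then quantify its cost.

### 3.1 Why Selecting a Candidate Fails

Consider two states $z_1,z_2$ at which only a safe action is logged. One candidate says that an unlogged action is disastrous at $z_1$ and excellent at $z_2$. The other candidate says the reverse. Assumption 2 implies that the state at which the unlogged action is excellent is never reached, so playing safe at both states is optimal. Yet each candidate's greedy policy gambles at one of them, and the data need not reveal which gamble is harmless.

**Proposition 1 (Two obstructions).** *Let $H\ge2$ and fix any sample size.*

*(a) There is a family of instances satisfying Assumptions 1 and 2, with $|\mathcal F|=2$ and $C=5$, that has the following property. Every algorithm that outputs a greedy policy of a member of $\mathcal F$ has $J^*-J(\hat\pi)>H/40$ with probability at least $1/3$ on some instance.*

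*(b) Suppose that (2) is required only for $d_0$ and for those $P(\cdot|x)$ with $\mu(x)>0$. Then the same conclusion holds for every algorithm, with $|\mathcal F|=2$ and $C=1$.*

*Proof.* See Appendix A.2.

Part (a) applies to BVFT, to fitted Q-iteration, and to any rule that is greedy for a most pessimistic candidate. Part (b) shows that Assumption 2 cannot simply ignore the transitions out of unlogged actions.

### 3.2 Formal Characterization of the Price

Let $n^*(N,C,H,\varepsilon)$ be the smallest sample size at which some algorithm achieves $J^*-J(\hat\pi)\le\varepsilon$ with probability at least $3/4$ on every instance that satisfies Assumptions 1 and 2 with $|\mathcal F|\le N$.

**Theorem 1 (Minimax sample complexity).** *Let $H\ge2$, $C\ge8$, $0<\varepsilon\le H/512$ and $N\ge(CH^2/\varepsilon)^2$. Then*
$$n^*(N,C,H,\varepsilon)\asymp\underbrace{\frac{CH^5\log N}{\varepsilon^2}}_{\text{valuing logged actions}}+\underbrace{\frac{C^2H^4\log N}{\varepsilon^2}}_{\text{deciding which actions to trust}}.$$

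*Proof.* See Appendices A.3 and A.4 for the lower bound. The upper bound is Theorem 2(b) with $\delta=1/4$.

The first term arises because small errors in the transitions accumulate over the horizon. The second arises even when every logged transition is deterministic. Suppose that a risky action is logged rarely, and only at states where it succeeds. The learner sees no failures, so it must infer where the action is dangerous from where it was not tried. That is a slow source of information, and it dominates the sample complexity once $C\gg H$.

## 4 The Screen-and-Hedge Algorithm

The algorithm uses $2n$ samples. With the first $n$, it builds a set of plausible candidates and a *floor* $\ell$. On the data distribution, the floor lies approximately below all these candidates and close to $Q^*$. With the other $n$ samples, it builds a policy that approximately attains the floor according to every plausible candidate.

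The inputs are $\delta\in(0,1)$ and a nonempty set $\mathcal K\subseteq[n]$ of window sizes. Define
$$L=\log\frac{10|\mathcal F|^2|\mathcal K|}{\delta},\qquad \beta=4H\sqrt{\frac Ln},\qquad u_k=\sqrt{\frac{HL}{k}},\qquad \lambda_k=\frac{u_k}{H},\qquad \eta_k=27Hu_k.$$
Only the sizes $k\in\mathcal K$ with $k\ge4HL$ are used. For these, $u_k\le1/2$.

### 4.1 Screening Candidates Through Pairwise Tests

A candidate that overestimates $Q^*$ may be impossible to refute, because it can attribute its optimism to an unlogged action. Underestimation propagates along optimal actions, which are logged. We therefore test for underestimation only. Let
$$\mathrm{TD}_i(f)=r_i+\gamma V_f(s_i')-f(x_i).$$

For an ordered pair $(f,g)$ and a size $k$, define the score $\varphi=g-f+\lambda_k(f^2+g^2)$. The *window* $W_k(f,g)\subseteq[n]$ consists of the $k$ indices with the largest values of $\varphi(x_i)$, with ties broken by index. We say that $g$ *refutes* $f$ if, for some used $k$, either
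$$\frac1k\sum_{i\in W_k(f,g)}\Big[\mathrm{TD}_i(f)-\lambda_k\big(\gamma V_f(s_i')^2-f(x_i)^2\big)\Big]>6u_k,\tag{3}$$
or, with $w_i=\big(g(x_i)-f(x_i)-\eta_k\big)_+$,
$$\sum_{i=1}^n w_i\,\mathrm{TD}_i(f)>\frac14\sum_{i=1}^n w_i^2+\frac{H^2L}2.\tag{4}$$

To see why (3) works, take $g=Q^*$ and $k\approx n/C$. By coverage, the average score after one transition is essentially no larger than the average score in the window. Discounting then leaves a detectable residual. The quadratic terms offset the variance of the temporal differences. Test (4) removes errors that are large but rare.

Let $\mathcal G$ be the set of candidates that no $g\in\mathcal F$ refutes. If $\mathcal G$ is empty, output any policy. Otherwise, define
$$d(f,g)=\min\Big\{t\ge0:\ \sum_{i=1}^n\big(f(x_i)-g(x_i)-t\big)_+^2\le2H^2L\Big\}.$$
Let $\hat f$ minimize $\max_{g\in\mathcal G}d(f,g)$ over $f\in\mathcal G$, and let $\hat d$ be the minimum value. The floor is $\ell=\hat f-\hat d$.

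Our guarantees allow coverage to fail partly. Fix any optimal policy $\pi^*$ and define the *uncovered mass*
$$\zeta_C=\max_{\nu\in\mathcal N}\sum_{s,a}\big(\nu(s)\pi^*(a|s)-C\mu(s,a)\big)_+.$$
Assumption 2 says that $\zeta_C=0$ for some choice of $\pi^*$.

**Lemma 1 (Accuracy of the floor).** *Let Assumption 1 hold. Fix $C\ge1$ and $k\in\mathcal K$ with $4HL\le k\le n/(8C)$ and $H\zeta_C\le u_k$. With probability at least $1-9\delta/10$, we have $Q^*\in\mathcal G$ and*
$$\max_{g\in\mathcal G}\mathbb E_\mu\big[(\ell-g)_+^2\big]\le\beta^2,\qquad \mathbb E_\mu\big[(Q^*-\ell-2\eta_k)_+^2\big]\le\beta^2.$$

*Proof.* See Appendix B.1.

### 4.2 Hedging Against the Survivors

It is tempting to maximize $\min_{g\in\mathcal G}g(s,a)$ at each state. However, each survivor may fall below the floor on its own small set, and these sets can together cover everything. We use a weighted penalty and learn the weights.

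For a distribution $p$ on $\mathcal G$, define
$$v_p(s,a)=\frac1{2\beta}\sum_{g\in\mathcal G}p(g)\big(\ell(s,a)-g(s,a)\big)_+^2,\qquad \pi_p(s)\in\operatorname*{argmax}_a\big\{\ell(s,a)-v_p(s,a)\big\},\tag{5}$$
with a fixed rule for breaking ties. Let $p_1$ be uniform on $\mathcal G$, and let $\omega=\sqrt{8L/n}\,/H$. For $j=1,\dots,n$, compute
$$c_j(g)=\Big(\ell(s_{n+j},a_{n+j})-g\big(s_{n+j},\pi_{p_j}(s_{n+j})\big)\Big)_+,\qquad p_{j+1}(g)\propto p_j(g)\,e^{\omega c_j(g)}.$$
Thus a candidate gains weight when it rates the chosen action below the floor of the logged action. The output is
$$\hat\pi(a|s)=\frac1n\sum_{j=1}^n\mathbf 1\{\pi_{p_j}(s)=a\}.$$

**Lemma 2 (Attaining the floor).** *Condition on any first half of the data for which the conclusions of Lemma 1 hold. With probability at least $1-\delta/10$,*
$$\mathbb E_{(s,a)\sim\mu}\,\mathbb E_{\hat a\sim\hat\pi(\cdot|s)}\big(\ell(s,a)-Q^*(s,\hat a)\big)_+\le2\beta.$$

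*Proof.* See Appendix B.2.

The positive part sits inside the expectation, so gains at some states cannot hide losses at others. This is what lets the bound transfer to every covered state distribution.

### 4.3 Performance Guarantees

**Theorem 2 (Oracle inequality).** *Let Assumption 1 hold.*

*(a) Take $\mathcal K=\{1,2,4,\dots\}\cap[n]$. With probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\lesssim\inf_{C\ge1}\bigg\{\sqrt{\frac{CH^5L}{n}}+CH^2\sqrt{\frac Ln}+H^3\zeta_C\bigg\}.$$

*(b) Let Assumption 2 hold with $n\ge8C$, and take $\mathcal K=\{\lfloor n/(8C)\rfloor\}$. With probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\le224\sqrt{\frac{CH^5L}{n}}+12\,CH^2\sqrt{\frac Ln}.$$

*Proof.* See Appendix B.3.

Part (a) makes no coverage assumption. The algorithm balances the coverage coefficient against the uncovered mass without knowing either, and the cost is an additive $O(\log\log n)$ in $L$. The running time is polynomial in $n$, $|\mathcal F|$ and $|\mathcal A|$, and does not depend on $|\mathcal S|$.

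**Remark 1 (Known support).** Suppose the learner knows which pairs have $\mu(s,a)>0$. It can then restrict the maximization in (5) to logged actions at every state that has one. In that case, part (b) needs (2) only for $d_0$ and for transitions out of logged pairs. Indeed, Lemma 1 uses only those transitions, and Lemma 2 compares $\pi_p(s)$ only with logged actions. By induction on time, the resulting policy never leaves the support of $\mu$. Knowledge of the support therefore removes the obstruction in Proposition 1(b).

## 5 Conclusions

Realizability of $Q^*$ suffices for offline learning under single-policy pushforward coverage, and the minimax sample complexity is of order $(CH^5+C^2H^4)\log|\mathcal F|/\varepsilon^2$. Any consistent learner must go beyond the greedy policies of the class.

Two questions remain. Our lower bounds concern stationary output policies and an unknown logging policy, and they use ties between optimal actions. We do not know whether known logging probabilities remove the quadratic term. In addition, the algorithm enumerates $\mathcal F$, and it would be useful to have an oracle-efficient version under partial coverage.

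## References

- Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
- Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Capponi, A., Huang, C., Sidaoui, J. A., Wang, K. and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Chen, J. and Jiang, N. (2022). Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*.
- de Farias, D. P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research* 51.
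- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Goldwasser, S., Kalai, A. T., Kalai, Y. T. and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Han, E., Huang, C. and Wang, K. (2024). Model assessment and selection under temporal distribution shift. *ICML*.
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S. P., Ma, C. and Srebro, N. (2025). Learning to answer from correct demonstrations. Preprint.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
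- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P. and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*.
- Syed, U. and Schapire, R. E. (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.
- Uehara, M., Kallus, N., Lee, J. D. and Sun, W. (2023). Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
- Zhan, W., Huang, B., Huang, A., Jiang, N. and Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

# Appendix

## A Proofs for Section 3

In this appendix, $n$ is the total sample size and $H\ge2$, so that $\gamma\ge1/2$. The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. Every base MDP starts at a state called $o$.

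### A.1 A Reduction from Training and Deployment in Different MDPs

A *two-environment family* is a finite collection $\{(M_\theta,M_\theta',\mu_\theta,\pi^*_\theta)\}_\theta$ with common $\mathcal S,\mathcal A,\gamma,d_0$. The MDPs $M_\theta$ and $M'_\theta$ have the same optimal value function $Q_\theta$, and $\pi_\theta^*$ is greedy for it. The learner receives the class $\{Q_\theta\}_\theta$ and samples from $(M_\theta,\mu_\theta)$. Its policy is evaluated in $M'_\theta$.

**Lemma 3.** *Suppose that every algorithm with $n$ samples has, for some $\theta$, suboptimality above $2\varepsilon$ in $M'_\theta$ with probability at least $2/5$. Then there is a family of ordinary realizable instances, with a class of the same size, on which every algorithm with $n$ samples has suboptimality above $\varepsilon$ with probability at least $1/3$ for some instance. Moreover:*

1. *If all $M_\theta$ and $M_\theta'$ satisfy Assumption 2 with $(\mu_\theta,\pi_\theta^*,C)$, the new instances satisfy it with the same $C$.*
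2. *If all $M_\theta$ satisfy (2) for $d_0$ and for transitions out of logged pairs, so do the new instances.*
3. *The implication remains true if both statements are restricted to algorithms that output a greedy policy of a member of the class.*

*Proof.* Fix an integer $m$. For each $\theta$ and $b\in[m]^m$, define an MDP with states $(s,i)\in\mathcal S\times[m]$ and actions $(a,c)\in\mathcal A\times[m]$. The index $i$ is drawn uniformly and independently at every time, including time $0$. The pair $(r,s')$ is drawn from $M_\theta$ if $c=b_i$, and from $M_\theta'$ otherwise.

The function $((s,i),(a,c))\mapsto Q_\theta(s,a)$ solves the Bellman optimality equation. It is therefore the optimal value function, and it does not depend on $b$. Let the data distribution be $\mu_\theta(s,a)\mathbf 1\{c=b_i\}/m$. The policy that draws $a\sim\pi^*_\theta(\cdot|s)$ and plays $(a,b_i)$ is optimal. For this policy, both sides of (2) are their base values multiplied by $\mathbf 1\{c=b_i\}/m$. This proves claims 1 and 2.

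Given an algorithm for the new family, define one for the base family as follows. Draw $b$ uniformly. Attach independent uniform indices to the observed states, and attach the corresponding labels $b_i$ to the observed actions. Run the given algorithm to obtain $\hat\pi$, and output
$$\bar\pi(a|s)=\frac1m\sum_{i,c}\hat\pi(a,c|s,i).$$
If $\hat\pi$ is greedy for a member of the class, so is $\bar\pi$. Hence the rest of the argument also proves claim 3.

Let $e(s)=m^{-1}\sum_{i,a}\hat\pi(a,b_i|s,i)$. The algorithm sees at most $n$ coordinates of $b$. Given its input, the other coordinates are uniform and independent of its output. Thus $\mathbb E\,e(s)\le(n+1)/m$.

Under $\hat\pi$, the base states and the rewards form a Markov reward process. Its one-step law at $s$ is within total variation $e(s)$ of the one-step law of $\bar\pi$ in $M'_\theta$. Let $V$ be the value function of $\bar\pi$ in $M_\theta'$. Since $r+\gamma V(s')\in[0,H]$, the two Bellman operators differ at $V$ by at most $H\max_se(s)$. By contraction, the two returns differ by at most $H^2\sum_se(s)$.

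By Markov's inequality, this difference exceeds $\varepsilon$ with probability at most $H^2|\mathcal S|(n+1)/(m\varepsilon)$. Choose $m$ so that this is at most $1/15$. The optimal returns coincide. Hence, for some $\theta$, the policy $\hat\pi$ has suboptimality above $\varepsilon$ with probability at least $2/5-1/15=1/3$ on average over $b$. The same then holds for some fixed $b$. ∎

### A.2 Proof of Proposition 1

In both parts the actions are $\{0,1\}$, and all states other than $\top,\bot$ give reward $1/2$. In $M_\theta$ the state $o$ is absorbing, so its value is $H/2$.

**(a)** The states are $o,\top,\bot,z_1,z_2$, and $\theta\in\{1,2\}$. At $z_1$ and $z_2$, action $0$ leads to $o$. Action $1$ leads from $z_\theta$ to $\bot$, and from $z_{3-\theta}$ to $\top$. The MDP $M'_\theta$ differs only in that $o$ leads to $z_\theta$. Since $V^*(z_\theta)=H/2$, the optimal value function is unchanged.

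Let $\mu_\theta$ be uniform on the five pairs with action $0$. All transitions land in $\{o,\top,\bot,z_\theta\}$, where action $0$ is optimal. Thus both MDPs satisfy Assumption 2 with $C=5$.

The law of the data does not depend on $\theta$. Every greedy policy of $Q_1$ or $Q_2$ plays action $1$ surely at one of $z_1,z_2$. Hence, for some $\theta$, the output plays action $1$ surely at $z_\theta$ with probability at least $1/2$. By (1), it then loses at least $\gamma\cdot\gamma H/2\ge H/8$ in $M'_\theta$. Apply Lemma 3 with $\varepsilon=H/40$.

**(b)** The states are $o,\bot,z$, and $\theta\in\{0,1\}$. At $z$, action $\theta$ leads to $o$ and the other action leads to $\bot$. In $M'_\theta$ the state $o$ leads to $z$, which again preserves the optimal value function.

Let $\mu_\theta$ be the point mass at $(o,0)$. Then $M_\theta$ satisfies (2) with $C=1$ for $d_0$ and for the logged pair. The data do not depend on $\theta$. Hence, for some $\theta$, with probability at least $1/2$ the output puts mass at least $1/2$ on the wrong action at $z$. By (1), it then loses at least $\gamma^2H/4\ge H/16$. Apply Lemma 3 with $\varepsilon=H/40$. ∎

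### A.3 Proof of Theorem 1: The Term $C^2H^4$

We verify the hypothesis of Lemma 3 for $n\le2^{-21}C^2H^4\log N/\varepsilon^2$. Note that $N\ge2^{26}$ under the conditions of the theorem. Set
$$q=\frac{256\varepsilon}{H^2}\le\frac1{2H},\qquad p=\frac{2q}C\le\frac12,\qquad D=\frac{\gamma H}2.$$
The bound on $n$ reads $np^2\le\frac18\log N$.

**Construction.** The states are $o,\top,\bot$ and the points $z\in\{0,1\}^N$. The actions are $\{0,1\}$, and $\theta\in[N]$. All states other than $\top,\bot$ give reward $1/2$. Let $\rho$ be the product $\mathrm{Bernoulli}(p)$ law on $\{0,1\}^N$.

In $M_\theta$ the state $o$ is absorbing. At $z$, action $0$ leads to $o$. Action $1$ leads to $\top$ if $z_\theta=0$, and to $\bot$ if $z_\theta=1$. Therefore
$$Q_\theta(o,\cdot)=Q_\theta(z,0)=\frac H2,\qquad Q_\theta(z,1)=\frac H2+(1-2z_\theta)D.$$

Let $\nu_\theta=\frac12\rho(\cdot|z_\theta=0)+\frac12\rho(\cdot|z_\theta=1)$. The MDP $M'_\theta$ differs only at $o$. There, either action leads to a draw from $\nu_\theta$ with probability $q$, to $\bot$ with probability $\gamma q/2$, and back to $o$ otherwise. The expected next value is $H/2+qD/2-\gamma qH/4=H/2$, so the optimal value function is again $Q_\theta$.

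Let $\mu_\theta$ give mass $1/6$ to each of $(o,0),(\top,0),(\bot,0)$, and let
$$\mu_\theta(z,0)=\frac{1-p}2\,\rho(z),\qquad\mu_\theta(z,1)=\frac p2\,\rho(z|z_\theta=0).$$
Let $\pi_\theta^*$ play $1$ exactly at the points with $z_\theta=0$.

Condition (2) holds at $o,\top,\bot$ because $C\ge6$. At points with $z_\theta=0$ it reduces to $q\le Cp$. At points with $z_\theta=1$ it reduces to $q\le Cp(1-p)$. Both inequalities hold, so both MDPs satisfy Assumption 2.

**A policy is good for few values of $\theta$.** Define
$$I_\theta(\pi)=\mathbb E_\rho\big[\pi(1|z)\mid z_\theta=0\big]-\mathbb E_\rho\big[\pi(1|z)\mid z_\theta=1\big].$$
The expected one-step loss of $\pi$ under $\nu_\theta$ is $\frac D2(1-I_\theta(\pi))$. In $M'_\theta$, the discounted probability of a first entry into $\{0,1\}^N$ is
$$\frac{\gamma q}{1-\gamma(1-q-\gamma q/2)}\ge\frac{\gamma q}{1/H+2q}\ge\frac{\gamma qH}2.$$
If $I_\theta(\pi)\le1/2$, then (1) gives a suboptimality of at least $\gamma^2qH^2/16\ge4\varepsilon$.

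The functions $(z_\theta-p)/\sqrt{p(1-p)}$ are centered and orthonormal under $\rho$. Bessel's inequality gives
$$p(1-p)\sum_{\theta}I_\theta(\pi)^2\le\mathrm{Var}_\rho\big(\pi(1|z)\big)\le\frac14.$$
So at most $2/p=C/q\le\sqrt N$ values of $\theta$ have $I_\theta(\pi)>1/2$.

**The data say little about $\theta$.** Let $\mathbb P_\theta$ be the law of one sample. Define $\mathbb P_0$ in the same way, except that samples with action $1$ have $z\sim\rho$ and always lead to $\top$. This law does not depend on $\theta$, and
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=\frac p2\log\frac1{1-p}\le p^2.$$

Draw $\theta$ uniformly, and let $E$ be the event that the output $\pi$ has $I_\theta(\pi)>1/2$. If the data came from $\mathbb P_0^n$, then $E$ would have probability at most $N^{-1/2}$. By the data processing inequality, its true probability satisfies
$$\Pr(E)\log\sqrt N-\log2\le np^2\le\tfrac18\log N.$$
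Hence $\Pr(E)\le\frac14+\frac1{13}<\frac35$, which verifies the hypothesis of Lemma 3. ∎

### A.4 Proof of Theorem 1: The Term $CH^5$

We verify the hypothesis of Lemma 3 for $n\le2^{-19}CH^5\log N/\varepsilon^2$. Set $\alpha=256\varepsilon/H^3\le1/(2H^2)$. The bound on $n$ reads $4n\alpha^2H/C\le\frac12\log N$.

**Construction.** The states are $o,\diamond,\bot$ and the points of $Z=\{\pm1\}^{N-1}$. The actions are $\{\pm1\}$, and $\theta\in\{0,\dots,N-1\}$. We use the convention $z_0=0$.

At $(z,a)$ the reward is $1$. The next state is uniform on $Z$ with probability $\gamma+\alpha az_\theta$, and is $\bot$ otherwise. The optimal value on $Z$ is the constant $U_0=1/(1-\gamma^2)$ if $\theta=0$, and $U_1=1/(1-\gamma^2-\gamma\alpha)$ if $\theta\ne0$. Both lie in $[H/2,H]$.

The state $\diamond$ is absorbing with reward $(U_0+U_1)/(2H)$, so its value is $(U_0+U_1)/2$. In $M_\theta$ the state $o$ gives reward $0$. There, action $+1$ leads to a uniform point of $Z$, and action $-1$ leads to $\diamond$. The optimal action at $o$ is therefore $-1$ if $\theta=0$, and $+1$ otherwise. In either case the other action is worse by
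$$\kappa=\frac{\gamma(U_1-U_0)}2=\frac{\gamma^2\alpha U_0U_1}2\in\Big[\frac{\alpha H^2}{32},\frac14\Big].$$

In $M'_\theta$ the state $o$ is absorbing, with reward $Q_\theta(o,a)-\gamma V^*(o)$. This reward equals $V^*(o)/H$ or $V^*(o)/H-\kappa$. It lies in $[0,1]$ because $V^*(o)\in[H/4,H]$. The optimal value function is again $Q_\theta$.

Let $\mu_\theta$ spread mass $2/C$ uniformly over $Z\times\{\pm1\}$, and the rest uniformly over the six other pairs. Each pair in $Z\times\{\pm1\}$ has mass $1/(C|Z|)$. Since $C\ge8$, each other pair has mass at least $1/C$. Thus both MDPs satisfy Assumption 2.

**Testing bound.** A policy that puts mass at least $1/2$ on the wrong action at $o$ loses at least $H\kappa/2\ge4\varepsilon$ in $M'_\theta$. It therefore suffices to show that every test of $\theta=0$ against $\theta\ne0$ errs with probability at least $2/5$ for some $\theta$.

Let $\mathbb P_\theta$ be the law of one sample, and let $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P_0$. For $\theta,\theta'\ne0$,
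$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=1+\frac{2\alpha^2}{C\gamma(1-\gamma)}\mathbf 1\{\theta=\theta'\}.$$
Consequently,
$$\chi^2\bigg(\frac1{N-1}\sum_{\theta\ne0}\mathbb P_\theta^n\ \bigg\|\ \mathbb P_0^n\bigg)\le\frac{\exp(4n\alpha^2H/C)}{N-1}\le\frac{\sqrt N}{N-1}<\frac1{25}.$$
The total variation distance is thus below $1/10$. Every test errs with probability above $2/5$ under $\mathbb P_0^n$ or under the mixture, as required.

Finally, if $n\le2^{-22}(CH^5+C^2H^4)\log N/\varepsilon^2$, then the construction of this section or that of Appendix A.3 applies. This proves the lower bound in Theorem 1. ∎

## B Proofs for Section 4

By the definition of $\zeta_C$, every $G:\mathcal S\times\mathcal A\to[0,R]$ and every $\nu\in\mathcal N$ satisfy
$$\mathbb E_{s\sim\nu,\,a\sim\pi^*(\cdot|s)}\,G(s,a)\le C\,\mathbb E_\mu G+R\zeta_C.\tag{6}$$

### B.1 Proof of Lemma 1

Let $N=|\mathcal F|$. The windows and the weights $w_i$ depend only on $x_1,\dots,x_n$. Given these, the pairs $(r_i,s_i')$ are independent. We apply Lemmas 4 and 5 of Appendix C conditionally on $x_1,\dots,x_n$.

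**Step 1: $Q^*$ survives.** Apply Lemma 4 with $\sigma=+1$ to each window $W_{k'}(Q^*,g)$, over all used $k'$ and all $g\in\mathcal F$. This shows that test (3) does not refute $Q^*$.

For every $f$, the variable $\mathrm{TD}_i(f)$ lies in an interval of length $H$ given $x_i$. For $f=Q^*$ its conditional mean is zero. Lemma 5(b) therefore shows that test (4) does not refute $Q^*$. This step fails with probability at most $2N|\mathcal K|e^{-L}$.

**Step 2: survivors do not underestimate next-state values.** Write $u,\lambda,\eta$ for $u_k,\lambda_k,\eta_k$. Fix $f\in\mathcal F$, and define
$$\varphi=Q^*-f+\lambda\big(f^2+(Q^*)^2\big),\qquad\psi=V^*-V_f+\lambda\big(V_f^2+(V^*)^2\big).$$
Since $2\lambda H\le1$, the map $v\mapsto v-\lambda v^2$ is nondecreasing on $[0,H]$. It follows that $\varphi$ and $\psi$ take values in $[-H,2H]$, and that
$$V^*(s)-V_f(s)\le\psi(s)\le\varphi(s,a)\qquad\text{whenever }\pi^*(a|s)>0.\tag{7}$$

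Let $W=W_k(f,Q^*)$. Let $\bar\varphi$ be the average and $\tau$ the minimum of $\varphi(x_i)$ over $i\in W$. Because $W$ holds the $k$ largest scores,
$$\sum_{i=1}^n\big(\varphi(x_i)-\tau\big)_+=k(\bar\varphi-\tau).$$
Lemma 6, applied to $(\varphi-t)_+$ for $t\ge-H$ with $R=3H$, gives
$$n\,\mathbb E_\mu(\varphi-\tau)_+\le4k(\bar\varphi-\tau)+24HL.$$
Combine this with (6), (7), $C/n\le1/(8k)$, $H\zeta_C\le u$ and $u\le1/2$. For every $\nu\in\mathcal N$,
$$\mathbb E_\nu(\psi-\tau)_+\le\frac{\bar\varphi-\tau}2+3u^2+3u\le\frac{\bar\varphi-\tau}2+\frac92u.\tag{8}$$

Next, apply Lemma 5(a) to the variables $(\psi(s_i')-\tau)_+\in[0,3H]$ for $i\in W$. With (8), it gives
$$\frac1k\sum_{i\in W}\psi(s_i')\le\tau+(\bar\varphi-\tau)+9u+3u^2\le\bar\varphi+\frac{21}2u.\tag{9}$$
Lemma 4 with $\sigma=-1$ gives
$$\frac1k\sum_{i\in W}\Big[-\mathrm{TD}_i(Q^*)-\lambda\big(\gamma V^*(s_i')^2-Q^*(x_i)^2\big)\Big]\le6u.\tag{10}$$
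These bounds hold for all $f\in\mathcal F$ outside an event of probability $4Ne^{-L}$.

Now suppose that $f\in\mathcal G$, so the left side of (3) with $g=Q^*$ is at most $6u$. Add this inequality to (10). The rewards cancel, leaving
$$\bar\varphi-\frac\gamma k\sum_{i\in W}\psi(s_i')\le12u.$$
By (9), $(1-\gamma)\bar\varphi\le\frac{45}2u$. Using (7), (8) and $\tau\le\bar\varphi$, we conclude that
$$\mathbb E_\nu[V^*-V_f]\le\tau+\mathbb E_\nu(\psi-\tau)_+\le\bar\varphi+\frac92u\le27Hu=\eta\qquad\text{for all }\nu\in\mathcal N.\tag{11}$$

**Step 3: survivors do not underestimate logged values.** For $f\in\mathcal F$, let $w_i=(Q^*(x_i)-f(x_i)-\eta)_+$. By Lemma 5(b), outside an event of probability $Ne^{-L}$, every $f\in\mathcal F$ satisfies
$$\sum_iw_i\mathrm{TD}_i(f)\ge\sum_iw_i\,\mathbb E[\mathrm{TD}_i(f)|x_i]-\frac14\sum_iw_i^2-\frac{H^2L}2.$$
For $f\in\mathcal G$, inequality (11) gives
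$$\mathbb E[\mathrm{TD}_i(f)|x_i]=Q^*(x_i)-f(x_i)-\gamma\,\mathbb E_{P(\cdot|x_i)}[V^*-V_f]\ge Q^*(x_i)-f(x_i)-\eta.$$
Thus $w_i\,\mathbb E[\mathrm{TD}_i(f)|x_i]\ge w_i^2$. Since $f$ is not refuted by (4) with $g=Q^*$, we obtain $\sum_iw_i^2\le2H^2L$. That is,
$$d(Q^*,f)\le\eta\qquad\text{for all }f\in\mathcal G.\tag{12}$$

**Step 4: the floor.** Apply Lemma 6 with $R=H^2$ to the family $(f-g-t)_+^2$, $t\ge0$, for every ordered pair $(f,g)$. Outside an event of probability $2N^2e^{-L}$,
$$\mathbb E_\mu\big[(f-g-t)_+^2\big]\le\frac{16H^2L}n=\beta^2\qquad\text{whenever }t\ge d(f,g).$$
Taking $f=\hat f$ and $t=\hat d$ proves the first bound of the lemma.

Since $Q^*\in\mathcal G$, (12) implies $\hat d\le\eta$. Hence $Q^*-\ell-2\eta\le Q^*-\hat f-\eta$. Inequality (12) also gives $d(Q^*,\hat f)\le\eta$, and the second bound follows.

The total failure probability is at most $(2N|\mathcal K|+5N+2N^2)e^{-L}\le9\delta/10$. ∎

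### B.2 Proof of Lemma 2

Fix a distribution $p$ on $\mathcal G$ and a state $s$. Let $\hat a=\pi_p(s)$, $t=v_p(s,\hat a)$ and $\Delta_g=(\ell(s,\hat a)-g(s,\hat a))_+$. By (5), every action $a$ satisfies $\ell(s,a)\le\ell(s,\hat a)-t+v_p(s,a)$. Therefore
$$\big(\ell(s,a)-g(s,\hat a)\big)_+\le v_p(s,a)+(\Delta_g-t)_+.$$

If $t=0$, then $\Delta_g=0$ whenever $p(g)>0$. If $t>0$, then $(\Delta_g-t)_+\le\Delta_g^2/(4t)$, while $\sum_gp(g)\Delta_g^2=2\beta t$. In both cases, $\sum_gp(g)(\Delta_g-t)_+\le\beta/2$. Lemma 1 gives $\mathbb E_\mu v_p\le\beta/2$. Hence
$$\sum_gp(g)\,\mathbb E_{(s,a)\sim\mu}\big(\ell(s,a)-g(s,\pi_p(s))\big)_+\le\beta\qquad\text{for every }p.\tag{13}$$

The gains $c_j(g)$ lie in $[0,H]$. Let $X_j=c_j(Q^*)-\sum_gp_j(g)c_j(g)\in[-H,H]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\sum_{j=1}^nX_j\le\frac{\log|\mathcal G|}\omega+\frac{\omega nH^2}8\le H\sqrt{nL/2}.$$

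Let $\mathbb E_j$ denote expectation given all samples before sample $n+j$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-L}\ge1-\delta/10$,
$$\sum_j\mathbb E_jX_j\le\sum_jX_j+H\sqrt{2nL}.$$
Combining this with (13) yields
$$\frac1n\sum_{j=1}^n\mathbb E_j\,c_j(Q^*)\le\beta+3H\sqrt{L/n}\le2\beta.$$
By the definition of $\hat\pi$, the left side is the quantity in the lemma. ∎

### B.3 Proof of Theorem 2

Fix $C\ge1$ and $k\in\mathcal K$ with $k\le n/(8C)$ and $H\zeta_C\le u_k$. We claim that, with probability at least $1-\delta$,
$$J^*-J(\hat\pi)\le56H^2u_k+12\,CH^2\sqrt{L/n}.\tag{14}$$

If $k<4HL$, the right side exceeds $H$ and the claim is trivial. Otherwise, work on the events of Lemmas 1 and 2, and define
$$G(s,a)=\big(Q^*(s,a)-\ell(s,a)-2\eta_k\big)_++\mathbb E_{\hat a\sim\hat\pi(\cdot|s)}\big(\ell(s,a)-Q^*(s,\hat a)\big)_+.$$
Since $-\eta_k\le\ell\le H$ on these events, we have $0\le G\le2H$. The two lemmas give $\mathbb E_\mu G\le3\beta$.

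If $\pi^*(a|s)>0$, then $Q^*(s,a)=V^*(s)$, and so
$$V^*(s)-\mathbb E_{\hat a\sim\hat\pi(\cdot|s)}Q^*(s,\hat a)\le2\eta_k+G(s,a).$$
By (6), the mean of the left side under any $\nu\in\mathcal N$ is at most $2\eta_k+3C\beta+2H\zeta_C$. Under $\hat\pi$, the law of each state $s_t$ is a mixture of members of $\mathcal N$. Identity (1) therefore gives
$$J^*-J(\hat\pi)\le H\big(54Hu_k+3C\beta+2u_k\big),$$
which proves (14).

For part (b), we have $\zeta_C=0$ and $k\ge n/(16C)$. Thus $u_k\le4\sqrt{CHL/n}$, and the bound follows from (14).

For part (a), the infimum is deterministic, so fix a $C$ that attains it up to a factor of two. Let $k_0=\min\{n/(8C),\,L/(H\zeta_C^2)\}$. If $k_0<1$, the expression in braces is at least $H/\sqrt8$, and there is nothing to prove. Otherwise, let $k$ be the largest power of two not exceeding $k_0$. Then (14) applies. Since $k>k_0/2$,
$$u_k\le4\sqrt{CHL/n}+2H\zeta_C.$$
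Substituting this into (14) completes the proof. ∎

## C Technical Lemmas

**Lemma 4 (Variance-corrected temporal differences).** *Let $k\ge4HL$, $\lambda=\lambda_k$ and $\sigma\in\{\pm1\}$. Condition on $x_1,\dots,x_n$, and fix $W\subseteq[n]$ with $|W|=k$. With probability at least $1-e^{-L}$,*
$$\frac1k\sum_{i\in W}\Big[\sigma\,\mathrm{TD}_i(Q^*)-\lambda\big(\gamma V^*(s_i')^2-Q^*(x_i)^2\big)\Big]\le6u_k.$$

*Proof.* Call the summand $Z_i$. Write $Q=Q^*(x_i)$, $Y=r_i+\gamma V^*(s_i')$ and $\xi=Y-Q$. Then $\mathbb E\xi=0$ and $|\xi|\le H$. We have $Y^2\le\gamma V^*(s_i')^2+2H$ and $Y^2-Q^2=2Q\xi+\xi^2$. Therefore
$$Z_i-2\lambda H\le(\sigma-2\lambda Q)\xi-\lambda\xi^2.$$

Let $y=\frac\lambda4(\sigma-2\lambda Q)\xi$. Since $|\sigma-2\lambda Q|\le2$, we have $y^2\le\lambda^2\xi^2/4$ and $|y|\le1/4$. The inequality $e^{y-y^2}\le1+y$ holds for $|y|\le1/2$, so
$$\mathbb E\exp\Big(\frac\lambda4(Z_i-2\lambda H)\Big)\le\mathbb E\,e^{y-y^2}\le1.$$
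By independence and Markov's inequality, with probability at least $1-e^{-L}$ the average of the $Z_i$ is at most $2\lambda H+4L/(\lambda k)=6u_k$. ∎

**Lemma 5 (Chernoff and Hoeffding bounds).** *Let $X_1,\dots,X_m$ be independent. Each of the following holds with probability at least $1-e^{-L}$.*

*(a) If $X_i\in[0,R]$, then $\sum_iX_i\le2\sum_i\mathbb EX_i+RL$.*

*(b) If each $X_i$ lies in an interval of length $H$ and the $w_i$ are fixed reals, then $\sum_iw_i(X_i-\mathbb EX_i)\le\frac14\sum_iw_i^2+H^2L/2$.*

*Proof.* For (a), use $\mathbb Ee^{X_i/R}\le\exp(2\mathbb EX_i/R)$. For (b), use Hoeffding's lemma, $\mathbb Ee^{tw_i(X_i-\mathbb EX_i)}\le\exp(t^2w_i^2H^2/8)$, with $t=2/H^2$. In both cases, conclude by Markov's inequality. ∎

**Lemma 6 (Monotone families).** *Let $G_t:\mathcal S\times\mathcal A\to[0,R]$, $t\ge t_0$, be continuous and nonincreasing in $t$, and identically zero for large $t$. Let $L\ge1$. With probability at least $1-2e^{-L}$,*
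$$n\,\mathbb E_\mu G_t\le4\sum_{i=1}^nG_t(x_i)+8RL\qquad\text{for all }t\ge t_0.$$

*Proof.* Let $h(t)=n\mathbb E_\mu G_t$ and $\hat h(t)=\sum_iG_t(x_i)$. For each integer $j\ge0$ with $2^j\cdot8RL\le h(t_0)$, let $t_j$ be the largest $t$ with $h(t)=2^j\cdot8RL$. The multiplicative Chernoff bound gives
$$\Pr\big(\hat h(t_j)<h(t_j)/2\big)\le e^{-h(t_j)/(8R)}=e^{-2^jL}.$$
These probabilities sum to at most $2e^{-L}$. Suppose that none of these events occurs.

If $h(t)<8RL$, the claim is immediate. Otherwise, choose $j$ with $h(t_j)\le h(t)<2h(t_j)$. Then $t\le t_j$, and so $\hat h(t)\ge\hat h(t_j)\ge h(t_j)/2\ge h(t)/4$. ∎
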